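# Nondegenerate semidefinite lifts of planar convex sets and the critical exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex sets can be described by a linear matrix inequality that is nondegenerate at every feasible point, when the matrix size and the number of slack variables are unrestricted. For a semialgebraic convex body in the plane, obstructions arise only where the boundary grows like $\alpha x^p$ with $p<2$. Such a point cannot be a corner, and $p$ must be at least $4/3$. If both sides of the point are of this kind, their exponents must agree and the ratio of their coefficients cannot exceed an explicit constant $K(p)$. Conversely, these conditions suffice when the last inequality is strict; the case of equality is left open. In particular, for $1<p<\infty$ and $n\ge2$, the $\ell_p$-ball in $\mathbb R^n$ has a nondegenerate representation if and only if $p$ is rational and $p\ge4/3$.

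**Key words.** linear matrix inequalities, nondegeneracy, SDP-representable sets, augmented Lagrangian

**AMS subject classifications.** 90C22, 52A10, 14P10

## 1. Introduction.

Much of the modeling power of semidefinite programming (SDP) comes from slack variables. With their help, linear matrix inequalities (LMIs) describe all $\ell_p$-balls with rational $p$ [3], all convex semialgebraic sets in the plane [14, 15], and smooth semialgebraic bodies of positive curvature [9, 16]. The analysis of algorithms often needs more than the existence of a description. A standard additional hypothesis is *nondegeneracy*, also called transversality [1, 17]. It makes multipliers unique and underlies sensitivity results [5] and convergence rates for augmented Lagrangian methods [18].

Can nondegeneracy be secured by choosing the description well? The question is prompted by the work of Noll, Torki, and Apkarian [13] on the partially augmented Lagrangian method. They prove convergence when the constraint set has a *stratification into differentiable layers*, and extend the result to projections of such sets [13, Theorem 5.1]. To cover SDP-representable sets, they pull the layers of the semidefinite cone back through the LMI [13, Example 2]. This step needs a qualification, because the dimension of the pulled-back spaces can jump (Example 1 below). Nondegeneracy prevents the jump. One might therefore hope to reach every SDP-representable set through a nondegenerate lift.

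We show that this fails already in the plane, and we determine how far one can go. A semialgebraic convex body in $\mathbb R^2$ whose boundary arcs have bounded curvature always has a nondegenerate lift, whatever its corners, flat points, and nonexposed faces. Unbounded curvature is possible only within sharp limits. For instance, the $\ell_{4/3}$-disc has a nondegenerate lift and the $\ell_{5/4}$-disc has none. For $\alpha\ge1$, the set

$$\{x\in\mathbb R^2:\ \max(x_1,0)^{3/2}+\alpha\max(-x_1,0)^{3/2}\le x_2\le1\}\tag{1}$$

has one if $\alpha<\sqrt{512/27}$ and none if $\alpha>\sqrt{512/27}$.

The closest earlier work we know is that of Kaibel and Walter [10] on nondegenerate linear formulations of polytopes. There a lift always exists, namely a simplex, and the issue is its size. Geometric obstructions to Lasserre relaxations and theta bodies appear in [7, 12]. They concern those particular constructions, whereas ours hold for every nondegenerate LMI. Our positive result uses the factorization viewpoint of [8] and Scheiderer's degree bounds on curves [14]. The new difficulty is to keep the certificates inside an algebra small enough for the lift to be nondegenerate.

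Section 2 fixes the setting, and section 3 proves the necessary conditions. Sections 4–6 construct the lifts. Section 7 returns to the algorithm of [13], and section 8 treats examples.

## 2. Problem setting.

Let $\mathbb S_N$ be the space of symmetric $N\times N$ matrices, with $X\bullet Y=\operatorname{tr}(XY)$. Let $\mathcal A$ be an affine map into $\mathbb S_N$ with linear part $\mathcal A_*$. The set $S=\{z=(x,u):\mathcal A(z)\succeq0\}$, together with its description $\mathcal A$, is a *lift* of $C=\pi(S)$, where $\pi(x,u)=x$. As in [13], $V(S,z)$ is the lineality space of the tangent cone to $S$ at $z$.

DEFINITION 1. *Let $z\in S$, and let the $r$ columns of $Y$ be a basis of $\ker\mathcal A(z)$. The lift is* nondegenerate at $z$ *if*
$$d\mapsto Y^T(\mathcal A_*d)Y\tag{2}$$
*maps onto $\mathbb S_r$. It is* nondegenerate *if this holds at every $z\in S$.*

Equivalently, $Z=0$ is the only symmetric matrix with $Z\mathcal A(z)=0$ and $\mathcal A_*^TZ=0$. Hence the degenerate points form a closed set. Nondegeneracy persists when the kernel shrinks. So if $z$ is nondegenerate, $z'\in S$, and $0<\theta\le1$, then $\theta z+(1-\theta)z'$ is nondegenerate.

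*Remark 1.* A system of several LMIs is called nondegenerate if the maps (2) are jointly surjective. This gives nothing new. Place the LMIs on the diagonal of one matrix and fill the other blocks with new slack variables. The new variables force $Z$ to be block diagonal, so the single LMI is nondegenerate above every nondegenerate point of the system.

A stratification at $z$ in the sense of [13, Definition 1] is a smooth family of subspaces of $V(S,z')$, for $z'\in S$ near $z$, which equals $V(S,z)$ at $z$. At a nondegenerate point one obtains it by continuing $Y$ smoothly as a basis of an invariant subspace of $\mathcal A(z')$ and taking the kernel of (2).

*Example 1.* The LMI set $C=\{x:x_1^2+x_3^2\le1,\ x_2^2+x_3^2\le1\}$ has no stratification at $(0,0,1)$. Indeed, $V(C,x)$ is a plane there and a line at the nearby points $(s,s,\sqrt{1-s^2})$, $s\neq0$. On the other hand, $C$ is the convex hull of two ellipses. It is therefore the image of the nondegenerate set $\{X\in\mathbb S_4:X\succeq0,\ \operatorname{tr}X=1\}$ under
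$$X\mapsto(2X_{12}+2X_{34},\ 2X_{12}-2X_{34},\ X_{11}-X_{22}+X_{33}-X_{44}).$$
So lifting can repair the defect. This also shows that stratifications need not survive projection, a point left undecided in [13, section 5].

From now on, $C\subset\mathbb R^2$ is a *semialgebraic convex body*: it is compact, convex, semialgebraic, and has nonempty interior. A point $x_*\in\partial C$ is a *corner* if it has more than one supporting line. Near $x_*$ the boundary has two *sides*. For each side choose orthonormal coordinates centered at $x_*$, with the positive $x_1$-axis as half-tangent and $x_2\ge0$ on $C$. The side is a graph $x_2=f(x_1)$. By Puiseux's theorem [4], either $f=0$ near $0$, in which case we put $p=\infty$, or
$$f(x_1)\sim\alpha x_1^p,\qquad\alpha>0,\quad p>1\text{ rational}.$$
We call $p$ the *exponent* and $\alpha$ the *coefficient* of the side. The side is *steep* if $p<2$, that is, if its curvature is unbounded.

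For $4/3\le p<2$ put, with $0^0=1$,
$$K(p)=\frac{2^{5p-4}\,(p-1)^{3p-3}}{p^p\,(3p-4)^{3p-4}\,(2-p)^{2-p}}.$$
We consider the following conditions at $x_*$.

$(\mathcal G_1)$ If $x_*$ has a steep side, it is not a corner.

$(\mathcal G_2)$ Both exponents are at least $4/3$.

$(\mathcal G_3)$ If both sides are steep, they have the same exponent $p$, and their coefficients satisfy $\max(\alpha_+/\alpha_-,\alpha_-/\alpha_+)\le K(p)$.

We write $(\mathcal G_3')$ for $(\mathcal G_3)$ with strict inequality. With $q=p/(p-1)\in(2,4]$ and $\gamma=2-q/2\in[0,1)$, substitution gives two other expressions for the constant:
$$K(p)=\frac{q-1}{4}\Big(\frac8q\Big)^p\gamma^{4-3p}(1-\gamma)^{p-2},\tag{3}$$
$$K(p)^{1-q}=(q-1)\lambda_0^2,\qquad\lambda_0:=\tfrac12(p/2)^{q/2}\gamma^\gamma(1-\gamma)^{1-\gamma}.\tag{4}$$
Since $\lambda_0<1/2$, we have $K(p)>1$.

## 3. Necessary conditions.

In this section $C$ has a lift that is nondegenerate at one point $z_0$ above $x_*$. We begin with an instance of facial reduction [6].

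LEMMA 3.1. *The lift may be assumed compact.*

*Proof.* Surjectivity of (2) gives a strictly feasible point. If $S$ is unbounded, there is $d\ne0$ with $\mathcal A_*d\succeq0$ and $\pi d=0$. Let the columns of $U$ be a basis of $\ker\mathcal A_*d$, and put $\mathcal A'=U^T\mathcal AU$. If $\mathcal A'(z)\succ0$, then $\mathcal A(z+td)\succ0$ for large $t$. Such $z$ are dense in $\{\mathcal A'\succeq0\}\supset S$, so $\mathcal A'$ is again a lift of $C$. It is nondegenerate at $z_0$ because $U\ker\mathcal A'(z_0)\subset\ker\mathcal A(z_0)$. Since $\mathcal A'$ is constant along $d$, one slack variable can be removed. Repeat until the lift is bounded. ∎

Move the origin to a nondegenerate point above $x_*$. After a congruence,
$$\mathcal A(z)=\begin{bmatrix}G(z)&B(z)\\B(z)^T&X(z)\end{bmatrix},\qquad G(0)=I,$$
where $B$ and $X$ are linear and $X$ has a linear right inverse $R$. A Schur complement gives a constant $L$ such that
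$$X(d)\succeq0,\ \ \|d\|\text{ small}\quad\Longrightarrow\quad d+L\|d\|^2R(I)\in S.\tag{5}$$

Suppose $x_*$ has a steep side, and regard its coordinates $x_1,x_2$ as linear forms in $z$. By (5), $x_2(d)\ge0$ whenever $X(d)\succeq0$. Hence $x_2=\Lambda\bullet X$ with $\Lambda\succeq0$. We may assume $\Lambda=\operatorname{diag}(I,0)$, and we partition matrices accordingly.

If $X(d)\succeq0$ and $x_2(d)=0$, then (5) gives points $(t\,x_1(d)+O(t^2),\,O(t^2))$ of $C$ as $t\downarrow0$. Steepness forces $x_1(d)\le0$. In particular $x_1$ vanishes on $\ker X$, and
$$x_2=\operatorname{tr}X_{11},\qquad x_1=\Omega\bullet X\quad\text{with }\Omega_{22}\preceq0.\tag{6}$$

LEMMA 3.2. *Conditions $(\mathcal G_1)$ and $(\mathcal G_2)$ hold at $x_*$.*

*Proof.* We may assume that there is a steep side. If $\Omega_{12}$ vanished on $\ker\Omega_{22}$, then $L'\Lambda-\Omega\succeq0$ for large $L'$. This would give $x_1\le L'x_2$ on $C$, which is false. So there are vectors $e_1,e_2$ with $\Omega_{22}e_2=0$ and $e_1^T\Omega_{12}e_2=1$.

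Apply (5) to $d=R(t^2vv^T)$, where $v=(te_1,e_2)$. By (6), $C$ contains points
$$\big(2t^3+O(t^4),\ O(t^4)\big)$$
for small $t$ of either sign. Thus the $x_1$-axis is tangent in both directions, and both exponents are at least $4/3$. ∎

LEMMA 3.3. *Condition $(\mathcal G_3)$ holds at $x_*$.*

*Proof.* (1) Let both sides be steep, with data $p_\pm,\alpha_\pm$. By Lemma 3.2 their coordinates are $(\pm x_1,x_2)$. Take $S$ compact, and choose $z_j\in S$ above points of the plus side which tend to $x_*$ and differ from it. We may assume $z_j\to z_\infty$. For small $\theta>0$, take the nondegenerate point $\theta z_0+(1-\theta)z_\infty$ as origin. Then $(1-\theta)\mathcal A(z_\infty)\preceq\operatorname{diag}(I,0)$. Consequently $X(z_j)\to0$, and $(1-2\theta)G(z_j)\preceq I$ for large $j$. Applying (6) to both sides gives $\Omega_{22}=0$. Below, $z,G,B,X,x_1,x_2$ refer to $z_j$, and $j\to\infty$.

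(2) Fix $0<\varepsilon<1$ and $\mu>\varepsilon/(1-\varepsilon)$, and put $\varepsilon'=\varepsilon^2/(1-3\theta)$. Take $\theta$ so small that $\varepsilon'<\varepsilon$ and
$$u:=(\varepsilon-\varepsilon')\mu-\varepsilon'>0,\qquad\text{and put}\quad v:=\varepsilon'+(\varepsilon-\varepsilon')\mu^2.$$
The upper left block of $\mathcal A(\varepsilon z)$ is $(1-\varepsilon)I+\varepsilon G\succeq(1-3\theta)G+(1-\varepsilon)\theta I$. The matrix with blocks $(1-3\theta)G$, $\varepsilon B$, $\varepsilon'X$ is congruent to $\mathcal A(z)\succeq0$. Subtracting it gives
$$\mathcal A(\varepsilon z)\succeq\operatorname{diag}\big((1-\varepsilon)\theta I,\ (\varepsilon-\varepsilon')X\big).\tag{7}$$

(3) We use the room in (7) to reverse the sign of $X_{12}$. Let $D=\operatorname{diag}(-\mu I,I)$ and $\Delta=(\varepsilon-\varepsilon')(DXD-X)$. We have $\Delta_{22}=0$, $\|X_{11}\|\le x_2$, and $\|X_{12}\|^2\le x_2\operatorname{tr}X_{22}$. Hence $\|\Delta\|^2=o(x_2)$. By (7) and a Schur complement,
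$$z'=\varepsilon z+R(\Delta+L'\|\Delta\|^2I)\in S$$
for large $j$, with $L'$ independent of $j$. Now $X(z')=\varepsilon'X+(\varepsilon-\varepsilon')DXD+o(x_2)$, and $\Omega\bullet DXD=-\mu x_1+O(x_2)$. Since $x_2=o(x_1)$,
$$\pi z'=\big(-(u+o(1))x_1,\ (v+o(1))x_2\big).$$
This point lies in $C$, so $\alpha_-(ux_1)^{p_-}\le(v+o(1))\alpha_+x_1^{p_+}$. Thus $p_-\ge p_+$. By symmetry the exponents have a common value $p$, and $\alpha_-/\alpha_+\le v/u^p$.

(4) Let $\theta\to0$. For $\varepsilon=\gamma^2/2$ and $\mu=\gamma/(1-\gamma)$, where $0<\gamma<1$, we obtain
$$u=\frac{\gamma^3(2-\gamma)}{4(1-\gamma)},\qquad v=\frac{\gamma^4(3-2\gamma)}{4(1-\gamma)^2}.$$
Take $\gamma=2-q/2$, or let $\gamma\downarrow0$ if $p=4/3$. Then $v/u^p$ becomes (3). Exchanging the sides finishes the proof. ∎

Together these lemmas give our lower bound.

THEOREM 3.4. *Let $C\subset\mathbb R^2$ be a semialgebraic convex body. If one of $(\mathcal G_1)$–$(\mathcal G_3)$ fails at $x_*\in\partial C$, then every lift of $C$, of any size, is degenerate at every point above $x_*$.*

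## 4. Certificates on the polar curve.

In sections 4–6 we assume that $(\mathcal G_1)$, $(\mathcal G_2)$, $(\mathcal G_3')$ hold at every boundary point, and that $0\in\operatorname{int}C$. Let $\Gamma$ be the set of extreme points of the polar body $C^\circ$, and put $\sigma_x(a)=1-a^Tx$. Then $x\in C$ if and only if $\sigma_x\ge0$ on $\Gamma$.

### 4.1. Arcs and branches.

The set $\Gamma$ is compact and semialgebraic. Divide it into finitely many *nodes* and *arcs* joining distinct nodes, no two arcs having the same endpoints. We arrange that $\partial C^\circ$ is analytic with nonzero curvature at the interior points of each arc and at one or both of its endpoints. By Puiseux's theorem, after subdivision each arc is parametrized bijectively by $\tau\in[0,1]$, regularly for $\tau>0$, through Nash functions (algebraic functions analytic near $[0,1]$).

For $x_*\in\partial C$, let $Z$ be the zero set of $\sigma_{x_*}$ in $\Gamma$. It is a single point unless $x_*$ is a corner. At a corner it consists of the two ends of an edge of $C^\circ$. These are nodes, and no arc joins them.

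A *branch* $e$ is an arc together with one of its endpoints $\nu$. On it we use the parameter $s\in\{\tau,1-\tau\}$ that vanishes at $\nu$. Let $c_\nu$ be a nonzero linear form vanishing at $\nu$. The tangent line to $e$ at $\nu$ is $\{\sigma_{x_e}=0\}$ for some $x_e\in\partial C$. Let $m_e$ and $2k_e$ be the orders in $s$ of $c_\nu$ and $\sigma_{x_e}$. Replacing $\tau$ by $\tau^2$ if necessary, we make $k_e$ an integer. Put $q_e=2k_e/m_e>1$.

Write $H=\sigma_{x_e}$ and $c=c_\nu$, with the sign chosen so that $c>0$ on $e$ near $\nu$. For a function $F$ on $\Gamma$, let $F(t)$ be its value at the point $s=t$ of $e$. The tangent line at that point is the zero set of
$$\ell_t=H-\xi(t)c+\eta(t),\qquad\xi(t)=H'(t)/c'(t),\quad\eta(t)=\xi(t)c(t)-H(t).\tag{8}$$
Here $\ell_t=(1+\eta(t))\sigma_{x(t)}$, and $x(t)$ runs along a side of $C$ at $x_e$. In suitable linear coordinates, $x(t)-x_e=(\xi,\eta)/(1+\eta)$.

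If $H\sim hc^q$ on $e$, then $\xi\sim qhc^{q-1}$ and $\eta\sim(q-1)hc^q$. So this side has exponent $p=q/(q-1)$, and its coefficient is proportional to $h^{1-p}$. Every side that is not a segment arises in this way, or from an interior point of an arc. In the latter case $p=2$.

Call $e$ *steep* if $q_e>2$. Call a node *double* if it has two steep branches $e,e'$ with $x_e=x_{e'}$. Condition $(\mathcal G_2)$ says that $k_e\le2m_e$. At a double node, $(\mathcal G_3')$ and (4) give $q_e=q_{e'}=q$ and
$$H\sim hc^q\text{ on }e,\qquad H\sim\kappa h|c|^q\text{ on }e',\qquad\kappa>(q-1)\lambda_0^2.\tag{9}$$

### 4.2. The algebra.

Take the algebra generated by $\tau$ and the coordinate functions of all arcs, and let $\mathcal R$ be its normalization. The elements of $\mathcal R$ are bounded quotients of Nash functions, hence Nash. Thus $\mathcal R$ is the coordinate ring of a nonsingular affine curve, which contains $[0,1]$ as a compact semialgebraic set.

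We may assume that elements of $\mathcal R$ vanishing at $0$ are divisible by $\tau$. Indeed, $\tau$ is a local parameter there, so $u\mathfrak m\subset\tau\mathcal R$ for the maximal ideal $\mathfrak m$ and some $u$ with $u(0)\ne0$. It suffices to invert $u^2+\tau^2$. We do the same at $1$.

We use the following theorem of Scheiderer [14, Corollary 4.4].

> For a compact semialgebraic subset of a nonsingular affine real curve, there are finitely many regular functions $h_i$, nonnegative on the subset, with this property. For every finite-dimensional space $U$ of regular functions there is a finite-dimensional space $U'$ of regular functions such that each member of $U$ which is nonnegative on the subset equals $\sum_{i,j}h_if_{ij}^2$ with $f_{ij}\in U'$.

Let $\mathcal B$ consist of the continuous functions $F$ on $\Gamma$ which belong to $\mathcal R$ on each arc and satisfy
$$F=F(\nu)+F_e\,c_\nu+O(s^{k_e})\tag{10}$$
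on each branch $e$ at each node $\nu$. The $F_e$ are constants, and *at a double node the two constants must agree*. On a branch that is not steep, the middle term is absorbed by the last.

Since $k_e\le2m_e$, the space $\mathcal B$ is an algebra. It contains the affine functions, which are combinations of $1$, $c_\nu$, and $\sigma_{x_e}$. It has finite codimension in a finite product of copies of $\mathcal R$ and $\mathbb R$. It is therefore finitely generated, by the Artin–Tate lemma [2, Proposition 7.8].

We call $F$ *negligible at* $\nu$ if $F(\nu)=0$ and $F=O(s^{k_e})$ on every branch at $\nu$. A *bounded family* is a bounded subset of a finite-dimensional space of functions.

DEFINITION 2. *A family in $\mathcal B$ is* certified *if there is one symmetric matrix $M$ with entries in $\mathcal B$, positive semidefinite on $\Gamma$, such that every member of the family equals $X\bullet M$ for some constant matrix $X\succeq0$.*

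Direct sums and Kronecker products show that certified families are closed under finite unions, sums, products, and nonnegative scaling. A single nonnegative function is certified, and so are the squares of a finite-dimensional subspace.

The nonnegative members of a finite-dimensional subspace which are negligible at all nodes are also certified. To see this, divide on each arc by $\tau^k(1-\tau)^{k'}$, where $k,k'$ belong to its two branches. Apply Scheiderer's theorem, multiply the resulting matrix by the same factor, and extend it by zero.

LEMMA 4.1. *Let $\mathcal F\subset\mathcal B$ be a bounded family of nonnegative functions, and let $\varepsilon>0$. Suppose that at each node, each member is either negligible or at least $\varepsilon$. Then $\mathcal F$ is certified.*

*Proof.* We use a splitting in the spirit of the basic lemma of [11]. The family lies in the convex hull of finitely many functions. If $\rho>0$ bounds these on $\Gamma$, the family $\{\rho-F:F\in\mathcal F\}$ is certified. Let $k\ge1$ be an integer bounding all $k_e$. For $F\in\mathcal F$ put
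$$\varphi(y)=(1-y/\rho)^N\prod_{\nu:\,F(\nu)\ge\varepsilon}\big(1-y/F(\nu)\big)^k.$$
Since $|1-y/F(\nu)|\le e^{y/\varepsilon}$ for $y\ge0$, an $N$ independent of $F$ gives $|\varphi|\le1$ on $[0,\rho]$. Also $\varphi\ge1$ for $y\le0$. So the polynomial $\psi=(1-\varphi^2)/y$ is nonnegative on $(-\infty,\rho]$. It therefore equals $\psi_0+(\rho-y)\psi_1$, where $\psi_0,\psi_1$ are sums of squares of bounded degree. In
$$F=F^2\psi(F)+F\varphi(F)^2,$$
the first terms thus form a certified family. So do the second, since they are nonnegative, negligible at all nodes, and lie in a fixed finite-dimensional space. ∎

Let $\mathcal B_\nu$ be defined like $\mathcal B$, but on the union of $\nu$ and its arcs, with (10) imposed only at $\nu$. A family $F_t$ is *locally certified at* $\nu$ if, on a neighborhood independent of $t$,
$$F_t=\sum_iw_if_{i,t}^2+j_t.\tag{11}$$
Here the sum is finite, the $w_i\in\mathcal B_\nu$ are fixed and nonnegative near $\nu$, the $f_{i,t}$ are bounded families in $\mathcal B_\nu$, and $j_t$ is nonnegative and negligible at $\nu$.

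LEMMA 4.2. *Let $x_*\in\partial C$, with zero set $Z$ as above. Let $F_t$ be a bounded family in $\mathcal B$ which converges, as $t\to0$, to a function positive on $\Gamma\setminus Z$. Suppose it is locally certified at each node in $Z$, and nonnegative on a fixed neighborhood of each other point of $Z$. Then the $F_t$ with small $t$ are certified.*

*Proof.* First we make the weights in (11) nonnegative on whole arcs. On a branch where $w_i=s^ju(s)$ with $u(0)>0$, replace $w_i$ by $s^jP(s)^2$, where $P$ is the Taylor polynomial of degree $k_e$ of $\sqrt{u-s^{k_e}}$. The old weight exceeds the new one by $s^{j+k_e}(1+O(s))$, so the change can be absorbed into $j_t$.

Let $k$ bound all $k_e$, and let $N\ge k$. Define $\chi_\nu$ to be $1$ at $\nu$, $(1-s^k)^N$ on its arcs, and $0$ elsewhere. Then $\chi_\nu\mathcal B_\nu\subset\mathcal B$. Let $Q_t$ be the sum of $\sum_i(\chi_\nu w_i)(\chi_\nu f_{i,t})^2$ over the nodes $\nu\in Z$. This family is bounded and certified.

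No arc joins two points of $Z$. Hence $F_t-Q_t$ is negligible at the nodes of $Z$, and nonnegative on a neighborhood of $Z$ independent of $N$ and $t$. Take this neighborhood to contain no other node. Outside it, $F_t\ge2\varepsilon$ for some $\varepsilon>0$ and all small $t$, while $Q_t\le\varepsilon$ for large $N$. Apply Lemma 4.1 to $F_t-Q_t$. ∎

## 5. Local estimates.

Fix $x_*\in\partial C$, and put $H=\sigma_{x_*}$. Let $\mathcal L$ be the space of linear forms in $a$, and let
$$\mathcal I=\{g\in\mathcal B:\ g^2\le AH\text{ on }\Gamma\text{ for some constant }A\}.$$
We show that the subspace $\mathcal I$ is large, and that its squares can be inserted into certificates for points near $x_*$.

LEMMA 5.1. *We have $\mathcal B=\mathcal I+\mathcal L$.*

*Proof.* At a point of $Z$ interior to an arc, $H$ has order two. On a branch $e$ at a node of $Z$, it has order $2k_e$ if $x_e=x_*$, and order $m_e$ otherwise. By (10), $g\in\mathcal I$ if and only if $g$ vanishes on $Z$ and $g_e=0$ for every steep branch with $x_e=x_*$.

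If there is no such branch, we are done, because linear forms take arbitrary values on $Z$. Otherwise $(\mathcal G_1)$ gives $Z=\{\nu\}$. The constants agree at a double node, so there are just two conditions, $g(\nu)=0$ and $g_e=0$. They can be met by subtracting a combination of $c_\nu$ and a linear form not vanishing at $\nu$. ∎

LEMMA 5.2. *Let $e$ be a branch at $\nu$ with $x_e=x_*$, and let $g\in\mathcal I$. For every sufficiently small $\delta>0$, the functions*
$$F_t=\ell_t-\delta\,(g-g(t))^2$$
*with small $t>0$ form a certified family. If $Z$ is an interior point of an arc, the same holds for parameters $t$ near that point, with $\sigma_{x(t)}$ in place of $\ell_t$.*

*Proof.* The limit $H-\delta g^2$ is positive off $Z$, so it suffices to check the local hypotheses of Lemma 4.2. At an interior point of an arc they are immediate: $\sigma_{x(t)}(s)\ge\text{const}\cdot(s-t)^2$, and $g$ is Lipschitz.

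Now consider a branch, and write $m,k,q$ for its data and $p=q/(q-1)$. On $e$ we have $g=O(s^k)$, so
$$\Phi(t):=F_t(\nu)=\eta(t)-\delta g(t)^2=(q-1+O(\delta)+O(t))H(t).$$
If $e$ is steep, put $b(t)=\xi(t)c(t)/(2\Phi(t))$, so that $b(0)=p/2+O(\delta)$. Otherwise put $b=0$.

Let $e'$ be the other branch at $\nu$, if there is one. Then $c<0$ on $e'$ near $\nu$. Define $\tilde c,r\in\mathcal B_\nu$ as follows. On $e$, let $\tilde c=c$ and $r=s^k(1-Ls)$. On $e'$, let $r=\theta s^{k_{e'}}$, and let $\tilde c=c$ if $\nu$ is double and $\tilde c=0$ otherwise. The constants $\theta>0$, $\delta>0$, $L\ge0$ are chosen in this order, and the neighborhoods last. Put
$$E_t=1-b(t)\frac{\tilde c}{c(t)}-(1-b(t))\frac r{r(t)},\qquad D_t=F_t-\Phi(t)E_t^2.$$
The family $\sqrt{\Phi(t)}E_t$ is bounded, since $\Phi$ has order $2k$ and $m<k$ when $b\ne0$. It remains to examine $D_t$ near $\nu$, and $F_t$ at a possible second point of $Z$.

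(1) *The branch $e$.* The function $D_t(s)$ is analytic in $(s,t)$ and has order at least $2k$ at the origin. It has a double zero on $s=t$. It is divisible by $s^k$, because $b$ cancels the term $-\xi c$ when $m<k$, and $c^2=O(s^k)$. Hence
$$D_t(s)=s^k(s-t)^2W(s,t)$$
with $W$ analytic. We show that the lowest homogeneous part of $W$ is positive for $s,t\ge0$, $(s,t)\ne0$.

Let $q\ne2$, and take $L=0$. Put $u=(s/t)^m$ and $v=(s/t)^k=u^{q/2}$. For $\delta=0$, the part of degree $2k$ of $D_t(s)$ is a positive multiple of $t^{2k}\Psi$, where, with $b=b(0)$,
$$\Psi=v^2-qu+q-1-(q-1)\big(1-bu-(1-b)v\big)^2.$$
Let $\phi_\beta(v)=\beta v+1-\beta-v^\beta$. Expansion gives
$$\Psi=\begin{cases}q\,v\,\phi_{2/q-1}(v),&1<q<2,\\[2pt]\frac q2\,v\,\phi_{4/q-1}(v)+(q-1)b(1-b)(u-v)^2,&2<q\le4.\end{cases}$$
For $0<\beta<1$, the function $\phi_\beta$ grows linearly and is positive on $[0,\infty)$, except for a zero of order exactly two at $1$. For $q=4$ we have $\phi_0=0$ and $(u-v)^2=v(1-u)^2$. In every case $\Psi$ is comparable to $v(1-s/t)^2(1+s/t)^{k-2}$. So the part of degree $k-2$ of $W$ is positive, and it stays positive for small $\delta$.

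Let $q=2$. The parts of degree $2k$ of $F_t$ and $\Phi E_t^2$ both equal $\Phi_0(s^k-t^k)^2$, where $\Phi(t)\sim\Phi_0t^{2k}$, so they cancel. Moreover,
$$t^kE_t=t^k-s^k+Ls^k(s-t)/(1-Lt).$$
The part of degree $k-1$ of $W$ is therefore $W_1+2L\Phi_0(s^k-t^k)/(s-t)$, with $W_1$ independent of $L$. It is positive for large $L$.

Thus on $e$, for small $s$ and $t$, $D_t$ is nonnegative and $O(s^k)$.

(2) *The branch $e'$, when $\nu$ is not double.* Here
$$D_t=H+\xi(t)|c|-\delta g^2+2\delta g(t)g+2\beta(t)r(t)\,r-\beta(t)(1-b(t))r^2,$$
where $\beta(t)=\Phi(t)(1-b(t))/r(t)^2$. For small $\delta$ and $t$, $\beta(t)$ lies between positive constants $\beta_0,\beta_1$ independent of $\theta,\delta,L$.

Choose $\theta$ so that $\beta_1r^2\le H/4$ on $e'$ near $\nu$. Then choose $A$ so that $g^2\le AH$ and $|g|\le A(r+H)$ there, and $|g(t)|\le Ar(t)$. The second bound follows from $g\in\mathcal I$ if $x_{e'}=x_*$, and from (10) otherwise. Write
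$$g(t)g=|g(t)|\big(A(r+H)\pm g\big)-A|g(t)|(r+H).$$
For small $\delta$, this exhibits $D_t$ as a combination, with bounded nonnegative coefficients, of the fixed functions
$$H,\quad|c|,\quad r,\quad r^2,\quad A(r+H)\pm g,\quad H/2-\delta g^2-\beta_1r^2.$$
Each is nonnegative on $e'$ near $\nu$. Extended by zero to $e$, each lies in $\mathcal B_\nu$, because $\nu$ is not double; here $|c|$ stands for $-c$. Together with step (1), this gives (11).

(3) *The branch $e'$, when $\nu$ is double.* By (9), choose $\lambda>\lambda_0$ with $(q-1)\lambda^2<\kappa$. Put $w=|c|/c(t)$, and choose $\theta$ so that $(1-p/2)\,r/r(t)\sim\lambda w^{q/2}$ on $e'$. The terms $\Phi(t)+\xi(t)|c|$ cancel exactly in $D_t$. As $s,t\to0$ we obtain, uniformly in $w$,
$$\frac{D_t}{H(t)}=\big(\kappa-(q-1)\lambda^2\big)w^q+(q-1)\Big[2\lambda w^{q/2}\Big(1+\frac{pw}2\Big)-\frac{p^2w^2}4\Big]+(O(\delta)+o(1))(w^{q/2}+w^q).$$
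Here we used that $2$ and $1+q/2$ lie between $q/2$ and $q$. Since $\sup_{y>0}y^\gamma/(1+y)=\gamma^\gamma(1-\gamma)^{1-\gamma}$, definition (4) means that
$$\lambda_0=\sup_{w>0}\frac{p^2w^2/4}{2w^{q/2}(1+pw/2)}.$$
The square bracket is thus at least $2(\lambda-\lambda_0)w^{q/2}$, and the error term is absorbed. So $D_t$ is nonnegative and $O(s^{k_{e'}})$ on $e'$. Hence (11) holds with $j_t=D_t$.

(4) *A second point $\nu'\in Z$.* The edge $[\nu,\nu']$ leaves $\nu$ on the side opposite to $e$, so $c<0$ near $\nu'$. For small $\delta$, the identity
$$F_t=(H-2\delta g^2)+\delta(g+g(t))^2+\xi(t)(-c)+\big(\eta(t)-2\delta g(t)^2\big)$$
has the form (11) at $\nu'$. ∎

## 6. Nondegenerate lifts.

Choose finitely many generators of $\mathcal B$, including the coordinates $a_1,a_2$. Let $\mathcal P_j$ be the space of functions on $\Gamma$ that are polynomials of degree at most $j$ in these generators. Call a tuple $g=(g_1,\dots,g_l)$ in $\mathcal P_2$ *spanning* if $\mathcal P_2=\mathcal L+\operatorname{span}(g_i)$. This is an open condition. It implies $\mathcal P_j\subset\mathcal P_{j-1}+\sum_ig_i\mathcal P_{j-2}$, and by induction
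$$\mathcal P_j=\mathcal L+\sum_ig_i\mathcal P_{j-2}\qquad(j\ge2).\tag{12}$$

LEMMA 6.1. *There are a compact lift $S$ of $C$ and a compact set $S_0\subset S$ of nondegenerate points such that $\pi(S_0)$ contains all extreme points of $C$.*

*Proof.* (1) Let $x_*$ be an extreme point. By Lemma 5.1, a basis $(g_i)$ of $\mathcal I\cap\mathcal P_2$ is spanning. Apply Lemma 5.2 to each $g_i$ with a common $\delta$, average, and rescale. At $x_*$ itself, use the single nonnegative function $H-(\delta/l)\sum g_i^2$. For the extreme points $x$ near $x_*$ we obtain a certified family $\sigma_x-\sum_ig_{i,x}^2$. As $x\to x_*$, the tuple $(g_{i,x})$ converges in $\mathcal P_2^l$ to a positive multiple of $(g_i)$. On a smaller neighborhood it stays in a compact set of spanning tuples.

The extreme points of a planar body form a compact set. Take a finite cover and pad the tuples with zeros. This gives one matrix $M_0$ as in Definition 2 and a compact set $\mathcal K$ of spanning tuples such that, for every extreme point $x$,
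$$\sigma_x=X_0\bullet M_0+\sum_ig_i^2\qquad\text{for some }X_0\succeq0,\ g\in\mathcal K.\tag{13}$$
After compression we may assume that the values of $M_0$ have no common kernel.

(2) Choose $d\ge2$ such that $M_0$ has entries in $\mathcal P_{2d}$. Let the vector $v_j$ list a basis of $\mathcal P_j$. Choose $\varepsilon>0$ with $w:=1-\varepsilon\|v_{d-2}\|^2>0$ on $\Gamma$, and put
$$M=\operatorname{diag}(M_0,\ w\,v_2v_2^T,\ v_dv_d^T),\qquad S=\{(x,X):X\succeq0,\ X\bullet M=\sigma_x\text{ on }\Gamma\}.$$
The equations define an affine space, on which we regard $X\succeq0$ as the LMI. Clearly $\pi(S)\subset C$. A sum of finitely many values of $M$ is positive definite, so $S$ is compact.

For $g\in\mathcal K$, let $y_{ij}$ be the coefficient vector of $g_i\,(v_{d-2})_j$ in the basis $v_d$, placed in the last block. Put $X(g)=\varepsilon\sum y_{ij}y_{ij}^T$. Then $\sum g_i^2=w\sum g_i^2+X(g)\bullet M$. By (13), the projection of the compact set
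$$S_0=\{(x,X)\in S:\ X\succeq X(g)\text{ for some }g\in\mathcal K\}$$
contains all extreme points. Hence $\pi(S)=C$.

(3) Let $(x,X)\in S_0$, let the columns of $Y$ be a basis of $\ker X$, and put $\mathcal T=\{D:Y^TDY=0\}$. Since $Y^Ty_{ij}=0$, the space $\mathcal T$ contains $y_{ij}y^T+yy_{ij}^T$ for every $y$. Therefore
$$\mathcal T\bullet M\supset\sum_ig_i\mathcal P_{2d-2}.\tag{14}$$
For any symmetric $D$ we have $D\bullet M\in\mathcal P_{2d}$. By (12) and (14), $D\bullet M=D'\bullet M-a^Th$ for some $D'\in\mathcal T$ and $h\in\mathbb R^2$. So $(h,D-D')$ is a direction of the affine space, and (2) maps it to $Y^TDY$. Thus (2) is surjective. ∎

It remains to cut away the degenerate points.

THEOREM 6.2. *Let $C\subset\mathbb R^2$ be a semialgebraic convex body satisfying $(\mathcal G_1)$, $(\mathcal G_2)$, and $(\mathcal G_3')$ at every boundary point. Then $C$ has a compact lift that is nondegenerate at every point. In particular, this holds if $C$ has no steep side.*

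*Proof.* The compact set $\operatorname{conv}S_0$ consists of nondegenerate points and projects onto $C$. Choose a polytope $Q=\{z:l_i(z)\ge\beta_i\text{ for all }i\}$ that contains it in its interior and misses the closed set of degenerate points of $S$. Both properties survive small changes of $\beta$.

By transversality, the nondegenerate points of $S$ at which the LMI has corank $r$ form a smooth manifold $\Sigma_r$, whose tangent space is the kernel of (2). By Sard's theorem we may choose $\beta$ so that, for every $r$ and every index set $J$, $(\beta_i)_{i\in J}$ is a regular value of $(l_i)_{i\in J}$ on $\Sigma_r$. At every point of $S\cap Q$, the active $l_i$ are then independent on the kernel of (2). So the system describing $S\cap Q$ is nondegenerate. Remark 1 turns it into a single LMI, whose feasible set is again compact. ∎

## 7. Discussion.

Theorems 3.4 and 6.2 decide the existence of a nondegenerate lift for every planar semialgebraic convex body, except when the necessary conditions hold and some coefficient ratio equals $K(p)$. We do not settle that case. The construction gives no bound on the size of the lift.

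The lifts of Theorem 6.2 have the stratification required in [13, Theorem 5.1]. Nondegeneracy is sufficient for a stratification but not necessary, so Theorem 3.4 does not exclude stratified degenerate lifts.

The result in [13] also needs a rank hypothesis $(\mathcal H_2)$. At the limit point $z$, the Jacobian of the equality constraints must be surjective on $\pi V(S,z)$. At a steep point, no LMI lift can meet this hypothesis.

PROPOSITION 7.1. *Let $C\subset\mathbb R^2$ be a semialgebraic convex body, and let $x_*\in\partial C$ not be a corner, so that $V(C,x_*)$ is a line.*

1. *If $x_*$ has a steep side, then $\pi V(S,z)=\{0\}$ for every lift $S$, degenerate or not, and every $z$ above $x_*$.*
2. *If $x_*$ has no steep side and $C$ satisfies the hypotheses of Theorem 6.2, then some nondegenerate lift has a point $z$ above $x_*$ with $\pi V(S,z)=V(C,x_*)$.*

*Proof.* (1) Restricting to the affine hull of $S$ and removing the common kernel, we may assume strict feasibility. For $d\in V(S,z)$, the matrix (2) vanishes, so $\mathcal A(z+td)\succeq-O(t^2)I$. A step of length $O(t^2)$ toward a strictly feasible point restores feasibility. Thus $C$ contains $x_*+t\,\pi d+O(t^2)$ for both signs of $t$. Steepness forces $\pi d=0$.

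(2) If $x_*$ is interior to a boundary segment, take a convex combination of lifts of its ends. Otherwise include $x_*$ among the centers of the cover in Lemma 6.1. Let $z\in S_0$ be the resulting point above it, whose tuple spans $\mathcal I\cap\mathcal P_2$. For $h\in V(C,x_*)$, the form $a^Th$ vanishes on $Z$ and so lies in $\mathcal I$. By (14), it equals $-D\bullet M$ for some $D\in\mathcal T$. Then $(h,D)\in V(S,z)$. The inequalities of $Q$ are inactive at $z$, so the conclusion carries over to the final lift. ∎

## 8. Applications.

### 8.1. Norm balls.

The planar theorems settle the question for $\ell_p$-balls in every dimension.

COROLLARY 8.1. *Let $n\ge2$ and $1<p<\infty$. The unit $\ell_p$-ball in $\mathbb R^n$ has a nondegenerate lift if and only if $p$ is rational and $p\ge4/3$.*

*Proof.* A lift of the ball is also a lift of its projection onto two coordinates. That disc must be semialgebraic, and it has exponent $p$ at $(0,-1)$. So $p$ is rational, and Theorem 3.4 gives $p\ge4/3$.

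Conversely, Theorem 6.2 applies to $\{(x,y):|x|^p\le y\le2\}$. Only the origin can have steep sides, and there the coefficient ratio is $1<K(p)$. Take $n$ copies of the lift, in variables $(x_i,y_i)$, and add the inequality $\sum y_i\le\beta$. Choose $\beta\in(0,2)$ to be a regular value of $\sum y_i$ on every product of the manifolds $\Sigma_r$. The system is nondegenerate and projects onto $\{\sum|x_i|^p\le\beta\}$. Apply Remark 1 and rescale. ∎

### 8.2. Asymmetric and truncated powers.

Since $K(3/2)=\sqrt{512/27}\approx4.35$, the claim about (1) follows from Theorems 3.4 and 6.2. Thus (1) has a nondegenerate lift for $\alpha=4$ and none for $\alpha=5$, although both sets can be represented with $2\times2$ blocks [15].

Finally, take $\alpha=1$ and add the constraint $x_1\ge0$. The origin becomes a corner with a steep side, which violates $(\mathcal G_1)$. A single linear inequality can therefore turn a set with a nondegenerate lift into one that has none of any size.
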